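# How Many Bounding Boxes Does a Dimension-Free Guarantee Need in Convex Chance Constrained Optimization?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Margellos, Goulart and Lygeros replace a chance constraint by a robust constraint over the bounding box of the samples. Since the box contains the samples, one might expect a convex problem to retain the guarantee of the scenario approach, which does not involve the uncertainty dimension $n_\delta$. We show that this fails, and determine how many boxes restore such a guarantee. The samples are split into $M$ equal batches, and the constraints are imposed on the union of their bounding boxes. Over convex problems with $n_x$ decision variables, under standard feasibility and uniqueness assumptions, a sample size independent of $n_\delta$ exists if and only if $M\ge n_x$. We find the exact worst-case violation law as $n_\delta\to\infty$. For fixed $M<n_x$, the sample size needed for violation level $\epsilon$ grows linearly in $n_\delta$, even for linear programs with additive uncertainty and sufficiently many constraints. It is asymptotic to $2\kappa n_\delta/\epsilon$ if $2M<n_x$, and is asymptotically within a factor of two of this value otherwise. The constant $\kappa$ is explicit and behaves like $\pi^2M/(6\ln M)$ for large $M$.**

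***Index Terms*—Chance constrained optimization, robust optimization, sample complexity, scenario approach.**

## I. Introduction

Robust optimization protects a decision against all uncertainty values in a prescribed set [1]. The scenario approach protects it against finitely many random samples [2], [3]. For convex problems, the number of samples that the latter needs to satisfy a chance constraint is governed by the number $n_x$ of decision variables, whatever the dimension $n_\delta$ of the uncertainty.

Margellos, Goulart and Lygeros [4] connect the two approaches by solving a robust problem over the smallest box that contains the samples. Their guarantee covers every feasible point and requires about $2n_\delta/\epsilon$ samples. The resulting solution can be substantially more conservative than the scenario solution [4], [5]. Later work exploits constraint structure [5], [6], calibrates the uncertainty set on separate data [7], or uses several sets in place of one [8], [9].

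For the same samples, the robust problem is more constrained than the scenario program. It is therefore natural to ask whether its optimizer enjoys both guarantees, so that order $\min(n_x,n_\delta)/\epsilon$ samples suffice for convex problems. We show that this already fails for $n_x=2$. We then ask where, between the two methods, the dimension-free guarantee is lost. To this end we split $N$ samples into $M$ batches and enclose each batch in its own box. The choice $M=1$ is the method of [4], and $M=N$ is the scenario approach.

For convex problems satisfying the usual regularity assumption, the threshold is exactly $M=n_x$. From this point on, a binomial bound holds in every dimension and is attained in the limit $n_\delta\to\infty$. Below it, the sample complexity is linear in $n_\delta$. We determine its leading constant when $2M<n_x$, and for all $M<n_x$ when the constraints are monotone in the uncertainty. In these cases, convexity and optimality give no first-order saving over certifying every feasible point of a non-convex problem.

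Section II states the problem. Section III treats dimension-free guarantees, and Section IV the sample complexity below the threshold. Section V provides explicit bounds, comparisons and an example, and Section VI concludes.

## II. Problem Description

Let $\Delta\subseteq\mathbb R^{n_\delta}$ be a closed, possibly unbounded, box with a Borel probability measure $\mathbb P$. Let $g=\max_{j\le n_m}g_j$, where each $g_j:\mathbb R^{n_x}\times\Delta\to\mathbb R$ is continuous. For $\epsilon\in(0,1)$, consider

$$\min_{x\in\mathbb R^{n_x}}J(x)\quad\text{subject to: } V(x):=\mathbb P\big(\delta\in\Delta\mid g(x,\delta)>0\big)\le\epsilon. \tag{$\mathcal P_1$}$$

Draw $M$ batches of $k$ samples each, all $N=Mk$ samples being independent with law $\mathbb P$. Let $B_m$ be the smallest axis-aligned box containing batch $m$, and let $U=B_1\cup\dots\cup B_M$. We study

$$\min_{x\in\mathbb R^{n_x}}J(x)\quad\text{subject to: } g(x,\delta)\le0\ \text{ for all }\delta\in U. \tag{$\mathcal P_2$}$$

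*Assumption 1:* The cost $J$ is linear and $g(\cdot,\delta)$ is convex for each $\delta$. For every non-empty finite union $U$ of compact boxes in $\Delta$, problem $\mathcal P_2$ has a feasible set with non-empty interior and a unique solution $x^*$.

A problem is *monotone* if $g$ is non-decreasing in each $\delta_i$. It is an *additive linear program* if it satisfies Assumption 1 and $g_j(x,\delta)=a_j^Tx+c_j^T\delta+b_j$ for all $j$. As is customary, events involving the samples are taken to be measurable. Define

$$\Phi(M,n,q)=\sum_{i=0}^{\min(n-1,M)}\binom Mi q^i(1-q)^{M-i},$$

and note that $\Phi(M,n,q)=1$ when $M<n$.

*Theorem 1 ([3, Th. 1], as recalled in [4]):* Consider a program with $n$ variables, a linear cost, and $M\ge n$ independent, identically distributed convex constraints. Suppose that it always has a feasible set with non-empty interior and a unique solution. Then the violation probability of this solution exceeds $q$ with probability at most $\Phi(M,n,q)$.

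Fix $M,n_x,n_\delta,\epsilon$ and $\beta\in(0,1)$. Let $k^*$ be the least positive integer such that $\mathbb P^N(V(x^*)>\epsilon)\le\beta$ for all $k\ge k^*$, all $\mathbb P$, and all problems satisfying Assumption 1, with $n_m$ unrestricted. The *sample complexity* is $N^*=Mk^*$. We write $N^*_\uparrow$ for the same quantity over monotone problems, so that $N^*_\uparrow\le N^*$.

## III. Dimension-Free Guarantees

### A. Linear Programs That Query the Uncertainty Set

Our lower bounds rest on the fact that each decision variable can extract one adaptively chosen piece of information about $U$.

Let $\mathcal U$ be a finite family of non-empty compact subsets of $\mathbb R^{n_\delta}$. A *query* is a maximum $s$ of finitely many affine functions, and its *answer* on $U\in\mathcal U$ is $\max_U s$. A *strategy* selects its $i$th query $s_\alpha$ as a function of the previous answers $\alpha=(t_1,\dots,t_{i-1})$. It *rejects* $\delta$ if its last query, evaluated at $\delta$, exceeds the last answer.

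*Lemma 1:* For every strategy with $n_x$ queries there is an additive linear program with $n_x$ variables and $\Delta=\mathbb R^{n_\delta}$ such that, for each $U\in\mathcal U$, $g(x^*,\delta)>0$ at every rejected $\delta$. The program is monotone if all queries are non-decreasing in each coordinate.

*Proof:* Let $\mathcal A_i$ be the finite set of possible answer lists of length $i$. We recursively assign distinct points $\xi_\alpha\in\mathbb R^i$ to the lists $\alpha\in\mathcal A_i$, starting from the empty list. Given the points for $\mathcal A_{i-1}$, choose $C_i$ such that

$$C_i\|\xi_\alpha-\xi_{\alpha'}\|^2\ge\big|\max_Us_\alpha-\max_Us_{\alpha'}\big|\quad\text{for all }\alpha,\alpha'\in\mathcal A_{i-1},\ U\in\mathcal U.$$

With $x_{<i}=(x_1,\dots,x_{i-1})$, impose

$$x_i\ge s_\alpha(\delta)+C_i\big(2\xi_\alpha^Tx_{<i}-\|\xi_\alpha\|^2\big),\qquad\alpha\in\mathcal A_{i-1},\tag{1}$$

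and set $\xi_{(\alpha,t)}=(\xi_\alpha,\ t+C_i\|\xi_\alpha\|^2)$. The constraints (1) amount to finitely many additive linear inequalities.

At $x_{<i}=\xi_\alpha$, the robust constraint indexed by $\alpha'$ reads

$$x_i\ge\max_Us_{\alpha'}+C_i\|\xi_\alpha\|^2-C_i\|\xi_\alpha-\xi_{\alpha'}\|^2.$$

For $U\in\mathcal U$, the right-hand side is largest at $\alpha'=\alpha$. By induction, the lexicographically smallest feasible point is $\xi_{(t_1,\dots,t_{n_x})}$, where the $t_i$ are the answers on $U$. This point violates (1), with $i=n_x$, at every rejected $\delta$.

It remains to choose the cost. For any non-empty compact $U$, the feasible set has the form $\{x\mid Ax\le b(U)\}$ with a fixed matrix $A$. By the triangular form of (1), it has non-empty interior and a lexicographic minimum. Every non-zero vector in the tangent cone at this minimum has a positive first non-zero entry. Only finitely many such cones occur, since each is defined by a subset of the rows of $A$, and each is finitely generated. Hence, for small $\gamma>0$, the cost $J(x)=\sum_i\gamma^{i-1}x_i$ is positive on all their non-zero generators. The lexicographic minimum is then the unique optimizer for every $U$. Monotonicity is immediate from (1). □

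Adaptively chosen ordering functions go back to Fraser [10], and (1) uses the familiar lifting to a paraboloid. Representations of abstract decision rules by linear programs are given in [11]. What we need here is additive uncertainty and exactly one variable per query.

### B. The Worst-Case Violation Law

*Proposition 1:* Under Assumption 1,

$$\mathbb P^N\big(V(x^*)>\epsilon\big)\le\Phi\big(M,n_x,1-(1-\epsilon)^k\big).\tag{2}$$

For every $M,k,n_x$ and $\epsilon$, there are monotone additive linear programs and distributions for which the left-hand side converges to the right-hand side as $n_\delta\to\infty$. In particular, it converges to one if $M<n_x$.

*Proof:* For (2) we may assume $M\ge n_x$. The constraints $\max_{\delta\in B_m}g(x,\delta)\le0$ are convex, independent and identically distributed. The box of a new batch contains its $k$ samples, so its constraint is violated by $x$ with probability at least $1-(1-V(x))^k$. Theorem 1 gives (2).

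For the converse, let $\mathbb P$ be uniform on the unit vectors $e_1,\dots,e_{n_\delta}$, and let $S_m$ be the set of indices drawn in batch $m$. Starting from $T=\emptyset$, repeatedly use the query $\sum_{j\notin T}2^{-j}\delta_j$. Its answer is $\max_m\sum_{j\in S_m\setminus T}2^{-j}$. The binary expansion of this number reveals $S_m\setminus T$ for a maximizing $m$, and we add this set to $T$. Apply Lemma 1 to $n_x$ such queries.

Put $p=\lfloor\epsilon n_\delta\rfloor+N+1$, which is at most $n_\delta$ for large $n_\delta$. Suppose that at most $n_x-1$ batches contain an index $j\le p$. While some sampled index $j\le p$ lies outside $T$, the answer is at least $2^{-p}$. The maximizing batch must then contain such an index, and it is absorbed into $T$. After $n_x-1$ queries no such index remains, so the last answer is less than $2^{-p}$.

Every unsampled $e_j$ with $j\le p$ is therefore rejected, and $V(x^*)\ge(p-N)/n_\delta>\epsilon$. The event we assumed has probability $\Phi(M,n_x,1-(1-p/n_\delta)^k)$, which tends to the right-hand side of (2). □

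Thus $N^*$ is bounded in $n_\delta$ if and only if $M\ge n_x$. In that case, for all sufficiently large $n_\delta$, we have $N^*=N^*_\uparrow=Mk_0$, where $k_0$ is the least $k$ for which the right-hand side of (2) is at most $\beta$.

## IV. Sample Complexity Below the Threshold

### A. Formulation

For $y>0$, define

$$F(y)=(1-e^{-y})^M,\qquad h(y)=-\ln(1-e^{-y}),\qquad\nu(dy)=\frac{dy}{e^y-1}.$$

The function $h$ is decreasing, $h(h(y))=y$, and $\nu([y,\infty))=h(y)$. Functions are extended to $0$ and $\infty$ by their limits. For $z>0$, put

$$w(z)=\int\min\Big(\frac yz,1\Big)\,\nu(dy),\qquad v(z)=\int\min\Big(\frac yz,1\Big)F\big(\max(y,z)\big)\,\nu(dy).$$

Let $z_M$ be the largest root of $e^z=1+Mz$. From now on, $z$ denotes the smallest positive number with $z\ge z_M$ and $v(z)\ge\epsilon w(z)$. Large numbers qualify because $v(z)\ge F(z)w(z)$. When $M=1$, so that $z_M=0$, small numbers do not qualify, because $v(z)\le1$ and $w(0^+)=\infty$. Hence $z$ exists by continuity. Write $v=v(z)$, $w=w(z)$, and

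$$\kappa=Mv,\qquad a=F(z)-zF'(z)=F(z)\Big(1-\frac{Mz}{e^z-1}\Big),\qquad\rho=1-\frac a\epsilon.\tag{3}$$

These constants depend only on $M$ and $\epsilon$.

*Lemma 2:* We have $0<\rho\le1$. Moreover, there is a non-negative, non-decreasing function $\phi$ with $\int\phi\,d\nu=\rho v$ such that, for all $n\geq 1$,

$$F(y_1+\dots+y_n)\le a+\phi(y_1)+\dots+\phi(y_n),\qquad y_i\in[0,\infty].\tag{4}$$

*Proof:* Since $z\ge z_M$, we have $a\ge0$. If $a>0$, then $z>z_M$, so minimality gives $v=\epsilon w$, and $a<F(z)\le v/w=\epsilon$. In all cases, therefore, $0<\rho\le1$ and $aw=av/\epsilon$.

Set $\phi(y)=F'(z)y$ for $y\le z$ and $\phi(y)=F(y)-a$ for $y\ge z$. Then $\int\phi\,d\nu=v-aw=\rho v$.

The function $F$ is strictly convex on $[0,\ln M]$ and concave thereafter, and $F(0)=0$. Thus $a\ge0$ forces $z>\ln M$, and $\phi$ is concave. The tangent $a+F'(z)y$ dominates $F$ on $[\ln M,\infty)$ and at $0$, hence also in between. So $F\le a+\phi$. A concave function vanishing at $0$ is subadditive, which gives (4). □

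### B. A Guarantee for All Feasible Points

The next result does not use Assumption 1.

*Proposition 2:* Let $n=2n_\delta$, or $n=n_\delta$ if the problem is monotone. For any $\eta\in(0,1)$, set

$$L=\ln\frac{3nM}\beta,\qquad\lambda=\frac1{(1-\eta)\epsilon}\Big(\frac{n\kappa}M+\frac{ML^2}{\eta\rho^2}\Big).\tag{5}$$

If $k\ge\lambda+\sqrt{2\lambda L}+L$, then with probability at least $1-\beta$ every feasible point of $\mathcal P_2$ satisfies $V(x)\le\epsilon$.

*Proof:* Associate with $\delta$ the $n$ *tails* $H_1(\delta),\dots,H_n(\delta)$. These are the sets $\{\delta'\mid\delta'_j\ge\delta_j\}$ and, when $n=2n_\delta$, the sets $\{\delta'\mid\delta'_j\le\delta_j\}$. If one batch meets all tails of $\delta$, then $\delta$ lies in the box of that batch or, in the monotone case, below its upper corner. In either case $g(x,\delta)\le0$ for all feasible $x$.

*1) Poisson batches.* Extend each batch to an infinite independent sequence. Let $\Pi_m$ consist of its first $K_m$ terms, where the $K_m$ are independent Poisson variables with mean $\lambda$. The $\Pi_m$ are independent Poisson processes with intensity $\lambda\mathbb P$. By Bernstein's inequality, $\Pr(K_m>k)\le e^{-L}$.

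Call a tail *light* if its mass is at most $L/\lambda$. For fixed $i$ the tails $H_i(\cdot)$ are nested, so the probability that $\Pi_m$ misses one that is not light is at most $e^{-L}$.

Let $E(\delta)$ be the event that each $\Pi_m$ misses some light tail of $\delta$, and let $W=\int\mathbf 1_{E(\delta)}\,\mathbb P(d\delta)$. Outside an event of probability $(n+1)Me^{-L}$, every feasible $x$ satisfies $V(x)\le W$. It thus suffices to show that $\Pr(W>\epsilon)\le e^{-L}$.

*2) A conditional estimate.* Fix $l\ge0$ and points $\delta^1,\dots,\delta^l$. Partition $E(\delta^1)\cap\dots\cap E(\delta^l)$ into cells by recording, for each point and each $m$, the first light tail missed by $\Pi_m$.

Consider a cell $C$ of positive probability, and let $Z_m$ be the union of the tails recorded for $\Pi_m$. The cell requires that $\Pi_m$ miss $Z_m$ and meet certain sets outside $Z_m$, for each $m$. The second requirement is an increasing event for the restriction of $\Pi_m$ to $Z_m^c$, which is a Poisson process independent of the first requirement.

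Put $Z=\bigcup_mZ_m$ and $u_i(\delta)=\mathbb P(H_i(\delta)\setminus Z)$, and note that $\mathbb P(Z)\le lML/\lambda$. Increasing events of a Poisson process are positively correlated (the Harris–FKG inequality [12, Th. 20.4]). Hence, given $C$, the process $\Pi_m$ meets all the sets $H_i(\delta)\setminus Z$ with probability at least

$$\prod_i\big(1-e^{-\lambda u_i(\delta)}\big)=\exp\Big(-\sum_ih(\lambda u_i(\delta))\Big).$$

The $\Pi_m$ remain independent given $C$, so (4) yields

$$\Pr\big(E(\delta)\mid C\big)\le F\Big(\sum_ih(\lambda u_i(\delta))\Big)\le a+\sum_i\phi\big(h(\lambda u_i(\delta))\big).$$

Because the tails are nested, $\mathbb P(\{\delta\notin Z: u_i(\delta)\le u\})\le u$ for all $u\geq 0$. Since $\phi\circ h$ is non-increasing,

$$\int_{Z^c}\phi\big(h(\lambda u_i(\delta))\big)\,\mathbb P(d\delta)\le\int_0^\infty\phi(h(\lambda u))\,du=\frac1\lambda\int\phi\,d\nu=\frac{\rho v}\lambda.$$

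Therefore $\int\Pr(E(\delta)\mid C)\,\mathbb P(d\delta)\le a+(n\rho v+lML)/\lambda$.

*3) Moments.* Summing over the cells and integrating over $\delta^1,\dots,\delta^l$ gives

$$\mathbb E\,W^{l+1}\le\Big(a+\frac{n\rho v+lML}\lambda\Big)\,\mathbb E\,W^l.$$

For $l\le L/(\eta\rho)$, (3) and (5) bound the factor by $\epsilon(1-\rho)+\rho(1-\eta)\epsilon=\epsilon(1-\eta\rho)$. Markov's inequality for the moment of order $j=\lceil L/(\eta\rho)\rceil$ now gives $\Pr(W>\epsilon)\le(1-\eta\rho)^j\le e^{-L}$. □

### C. Tightness for Linear Programs

Inequality (4) is an equality when the $y_i$ sum to $z$, and when there is a single $y_i$ and it exceeds $z$. To attain the bound we must group the mass of $\nu$ into such lists. This is an instance of the known fact that decreasing densities admit perfect bin packings [13]. We include a proof of the version needed here.

*Lemma 3:* There is a measure $\mu$ on finite lists $(y_i)$ of positive numbers, of total mass $w$, such that $\int F(\sum_iy_i)\,d\mu=v$ and $\int\#\{i\mid y_i\in I\}\,d\mu=\nu(I)$ for all Borel sets $I$.

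*Proof:* Take one-element lists according to $\nu$ on $(z,\infty)$. Let $b_l=2^{-l}z$, and let $f_0$ be the density of $\nu$ on $(0,z]$.

Suppose that $f_l$ is non-negative and non-increasing on $(0,b_l]$. For $y\in(b_{l+1},b_l)$, give weight $2^{-l}f_l(y)\,dy$ to the list consisting of $2^l$ copies of the pair $(y,b_l-y)$. This list has sum $z$. The step exhausts the density on $(b_{l+1},b_l)$ and leaves $f_{l+1}(y)=f_l(y)-f_l(b_l-y)$ on $(0,b_{l+1}]$, which is again non-negative and non-increasing. Iterating exhausts $\nu$.

Every list satisfies $\sum_i\min(y_i/z,1)=1$ and $\sum_i\min(y_i/z,1)F(\max(y_i,z))=F(\sum_iy_i)$. Integrating these identities gives $w$ and $v$. □

There is a second obstacle. A linear program that is robust over $U$ is also robust over the convex hull of $U$. We overcome this by rescaling the coordinates.

Let $\Gamma$ be $\{0,\dots,K\}^{n_\delta}$ or $\{-K,\dots,K\}^{n_\delta}$. For $\omega,\zeta\in\Gamma$, write $\omega\preceq\zeta$ if $\zeta_i/\omega_i\ge1$ whenever $\omega_i\ne0$. Put $R=2n_\delta|\Gamma|$, and let $\iota$ apply the strictly increasing map $j\mapsto\operatorname{sgn}(j)(1-R^{-|j|})$ to each coordinate.

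*Lemma 4:* If $f:\Gamma\to\{0,\dots,|\Gamma|\}$ is non-decreasing for $\preceq$, there is a query $s\ge0$ with $f-\frac12\le s\circ\iota\le f$ on $\Gamma$. If $\Gamma=\{0,\dots,K\}^{n_\delta}$, then $s$ is non-decreasing in each coordinate.

*Proof:* Let $\ell_\omega(\delta)=\sum_{i:\omega_i\ne0}R^{|\omega_i|}(1-\operatorname{sgn}(\omega_i)\delta_i)$. At $\delta=\iota(\zeta)$, the $i$th term lies in $[0,1]$ if $\zeta_i/\omega_i\ge1$, and is at least $R$ otherwise. Take

$$s=\max\Big\{0,\ \max_{\omega\in\Gamma}f(\omega)\big(1-\ell_\omega/R\big)\Big\}.$$

At $\iota(\zeta)$, the terms with $\omega\not\preceq\zeta$ are non-positive and the others are at most $f(\zeta)$. The term $\omega=\zeta$ is at least $f(\zeta)(1-n_\delta/R)\ge f(\zeta)-\frac12$. For the non-negative grid, all coefficients of $\delta$ are non-negative. □

*Proposition 3:* Fix $M,n_x,\epsilon,\beta$ and let $n_\delta\to\infty$.

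1) If $M<n_x$, then $N^*_\uparrow\sim\kappa n_\delta/\epsilon$, and
$$(1-o(1))\,\kappa n_\delta/\epsilon\le N^*\le(2+o(1))\,\kappa n_\delta/\epsilon.$$
2) If $2M<n_x$, then $N^*\sim2\kappa n_\delta/\epsilon$.

The lower bounds hold already for additive linear programs.

*Proof:* The upper bounds follow from Proposition 2, since $\eta$ is arbitrary. We prove the two lower bounds together.

*1) The distribution.* Fix $\theta\in(0,1)$. Since $h(\theta h(y))>y$, Lemma 3 gives

$$\int F\Big(\sum_ih(\theta h(y_i))\Big)\,d\mu>v.\tag{6}$$

For large $p$, this remains true when we keep only lists with at most $p$ entries, all in $[1/p,p]$. By uniform continuity, it also survives rounding the entries down to a fine finite subset of $[1/p,p]$. We obtain a finitely supported measure $\mu'$ that satisfies (6), has mass at most $w\le v/\epsilon$, and obeys

$$G(y):=\int\#\{i\mid y_i\ge y\}\,d\mu'\le h(y).$$

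Rank the distinct entry values $1,2,\dots$ in increasing order.

For part 1, set $r=0$ and $n=n_\delta$. For part 2, set $r=\lceil\sqrt{n_\delta}\rceil$ and $n=2(n_\delta-r)$. Let $k=\lceil\theta vn/\epsilon\rceil$, and draw an integer vector $\zeta$ as follows.

- Select a list with probabilities $(\epsilon/v)\mu'$, and the empty list with the remaining probability.
- Place the ranks of its entries in distinct, uniformly chosen coordinates among the first $n_\delta-r$. Set the rest of these coordinates to zero.
- For part 2, give the placed ranks independent uniform signs. Let the last $r$ coordinates, called *tags*, be independent and uniform on $\{1,\dots,2k\}$.

Choose a grid $\Gamma$ containing all possible $\zeta$, non-negative for part 1, and let $\mathbb P$ be the law of $\iota(\zeta)$. Since $\iota$ preserves coordinatewise maxima and minima, we may describe the boxes in integer coordinates. Let $\bar B_m$ be the set of grid points in the smallest box containing batch $m$ and the origin. Equivalently, $\bar B_m$ consists of the points that are $\preceq$ some vertex of $B_m$. Put $\bar U=\bigcup_m\bar B_m$.

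*2) The mass outside $\bar U$.* A non-zero, non-tag coordinate $\zeta_i$ arising from an entry $y$ defines the tail $\{\zeta'\mid\zeta'_i/\zeta_i\ge1\}$, whose mass is $\epsilon G(y)/(vn)$. Let $W$ be the mass of those $\zeta$ for which every batch misses one of these tails. All such $\zeta$ lie outside $\bar U$.

Two tails on different coordinates intersect in mass $O(n^{-2})$. Consider any set of at most $2p$ tails on distinct coordinates, with entries $y_i$. A batch misses all of them with probability tending to $\prod_ie^{-\theta G(y_i)}$, uniformly in the choice of the tails. By inclusion–exclusion, the events of missing the individual tails are asymptotically independent. Hence

$$\mathbb E\,W\to W_\infty:=\frac\epsilon v\int F\Big(\sum_ih(\theta G(y_i))\Big)\,d\mu'>\epsilon,$$

where the inequality follows from $G\le h$ and (6). Two independent test points occupy disjoint non-tag coordinates with probability tending to one, so the same argument gives $\mathbb E\,W^2\to W_\infty^2$. Thus $\Pr(W>\epsilon)\to1$.

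*3) Learning $\bar U$.* A query attains its maximum over a box at a vertex. By Lemma 4, we can therefore obtain $\max_{\bar U}f$ for any $f$ as in that lemma, using one query and rounding the answer up.

Let $O$ be a closed orthant. The set $\bar U\cap O$ has at most $M$ maximal elements for $\preceq$, and $M$ queries find them all. To see this, number the grid points $1,\dots,|\Gamma|$ compatibly with $\preceq$. Let $\zeta^O$ be $\zeta$ with its coordinates of the wrong sign for $O$ set to zero. Define $f(\zeta)=0$ if $\zeta^O$ is $\preceq$ an element already found, and let $f(\zeta)$ be the number of $\zeta^O$ otherwise. This function is non-decreasing. Its maximum over $\bar U$ identifies a new maximal element of $\bar U\cap O$, or is zero if none remains.

For part 1, the non-negative orthant gives all of $\bar U$ after $M$ queries.

For part 2, we use another $M$ queries on the orthant with non-negative tags and non-positive remaining coordinates. Let $\tau_m$ be the vector of tag maxima in batch $m$. In any one tag coordinate, two batches tie with probability at most $k/(2k)=1/2$. Hence the $\tau_m$ are pairwise incomparable with probability at least $1-M^2(3/4)^r\to1$. On this event, each $\bar B_m$ contributes exactly one maximal element in each of the two orthants, and both carry the tags $\tau_m$. Pairing the elements by their tags recovers every $\bar B_m$.

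*4) Conclusion.* Let $D$ be the reconstructed union, with $D=\Gamma$ if the pairing is not possible. At least one of the $n_x$ queries remains. For all remaining queries, use Lemma 4 with $f=\mathbf 1_{\Gamma\setminus D}$. When $D=\bar U$, the last answer is zero and every point of $\iota(\Gamma\setminus\bar U)$ is rejected.

Lemma 1 now gives an additive linear program, monotone for part 1, for which $V(x^*)\ge W>\epsilon$ with probability tending to one. For large $n_\delta$, the corresponding sample complexity thus exceeds $Mk\ge\theta\kappa n/\epsilon$. Letting $\theta\uparrow1$ completes the proof. □

## V. Discussion and Example

### A. Explicit Sample Complexity Bounds

At the threshold $M=n_x$, the right-hand side of (2) is at most $n_x(1-\epsilon)^k$. Under Assumption 1, it therefore suffices to take

$$N=n_x\Big\lceil\frac1\epsilon\ln\frac{n_x}\beta\Big\rceil.$$

A few more boxes remove the multiplicative logarithm. By [14, Th. 4], $\Phi(M,n_x,q)\le\beta$ whenever $Mq\ge\frac e{e-1}(n_x-1+\ln\frac1\beta)$. Hence we may choose

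$$k=\Big\lceil\frac1\epsilon\Big\rceil,\qquad M=\Big\lceil\Big(\frac e{e-1}\Big)^2\Big(n_x-1+\ln\frac1\beta\Big)\Big\rceil.$$

The sample size is then within a constant factor of the usual scenario bound. At the same time, $\mathcal P_2$ consists of $M$ copies of the robust constraint of [4], with $M$ independent of both $\epsilon$ and $n_\delta$.

Below the threshold, the constant in (3) can be written as

$$\kappa=1-F(z)+\frac{MF(z)}z\int_0^z\frac{y\,dy}{e^y-1}.\tag{7}$$

For $M=1$ we have $\kappa<1$, and $\kappa\to1$ as $\epsilon\to0$. For small $\epsilon$, the sample size of about $2n_\delta/\epsilon$ obtained from the binomial bound in [4] is thus essentially necessary, even for the optimizer of a linear program in three variables.

For $M\ge2$ we have $F(z_M)>1/2$. Indeed, $F(z_2)\approx0.512$ when $M=2$, and $F(z_M)\ge e^{-1/z_M}$ with $z_M>1.9$ when $M\ge3$. So for $\epsilon\le1/2$ we have $z=z_M$ and $\rho=1$, and $\kappa$ does not depend on $\epsilon$.

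| $M$ | 2 | 10 | 100 |
|---|---|---|---|
| $z_M$ | 1.256 | 3.615 | 6.475 |
| $\kappa$ | 1.23 | 3.44 | 21.8 |

As $M\to\infty$, we have $z_M\sim\ln M$ and $F(z_M)\to1$, so (7) gives $\kappa\sim\pi^2M/(6\ln M)$. In high dimension, an intermediate number of boxes can therefore require far more samples than either the method of [4] or the scenario approach.

### B. Comparison With Other Methods

Inequality (2) is a short consequence of Theorem 1. The substance of Proposition 1 is that it cannot be improved, although each box contains much more than its samples. Below the threshold, applying [4] to a single batch certifies $\mathcal P_2$ with about $2Mn_\delta/\epsilon$ samples. Proposition 2 improves this by the factor $M/\kappa\sim(6/\pi^2)\ln M$, and Proposition 3 shows that no further first-order improvement is possible when $2M<n_x$.

The bounds of [5], [6] use the number and structure of the constraints. The method of [7] is dimension-free with a single set, because it calibrates that set on held-out samples. Our results concern boxes that are used without calibration, and batches that are fixed in advance rather than formed by clustering as in [8].

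The linear programs in our lower bounds have very many constraints and large coefficients. Some growth of $n_m$ is unavoidable, since for linear constraints with fixed $n_x$ and $n_m$ the learning-theoretic bounds of [15] do not involve $n_\delta$. For general convex problems, two constraints suffice to lose the guarantee, as we now show.

### C. Example

Let $\Delta=[0,1]^{n_\delta}$, let $\mathbb P$ be uniform on the unit vectors, and put $C=\pi^24^{n_\delta}$. Minimize $Cx_1+x_2$ subject to

$$x_1\ge2^{-n_\delta-1}+\sum_i2^{-i}\delta_i,\qquad x_2\ge Cx_1^2+\sum_i\delta_i\sin(2^i\pi x_1).$$

The constraints are affine in $\delta$. They are convex in $x$ because $\sum_i4^i\pi^2\le2C$. Since $\sum_i2^i\pi<C$, the unique optimizer minimizes first $x_1$ and then $x_2$, and Assumption 1 holds.

Take $M=1$ and let $S$ be the set of sampled indices. Then $x_1^*=2^{-n_\delta-1}+\sum_{i\in S}2^{-i}$, so $\sin(2^i\pi x_1^*)$ is negative for $i\in S$ and positive otherwise. Consequently $x_2^*\le C(x_1^*)^2$, and every unsampled unit vector violates the second constraint.

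For $n_\delta=1000$ and $N=200$, this observation and (2) give the following.

| Method | Violation probability | Confidence |
|---|---|---|
| One box ($M=1$) | $V(x^*)\ge0.8$ | 1 |
| Two boxes ($M=2$) | $V(x^*)\le0.05$ | at least 0.988 |
| Scenario approach ($M=200$) | $V(x^*)\le0.05$ | at least 0.9995 |

The most constrained of the three programs thus returns by far the least safe decision. This is consistent with [4], which prescribes many more samples for this value of $n_\delta$.

## VI. Conclusion

Enlarging the samples of a convex scenario program to their bounding box can destroy its probabilistic guarantee. Under Assumption 1, a dimension-free guarantee is recovered precisely when the number of independent boxes reaches the number of decision variables. Below this threshold the sample complexity is linear in the uncertainty dimension, and we obtained its leading constant for monotone problems and whenever $2M<n_x$. For non-monotone problems with $M<n_x\le2M$, we have determined that constant only up to a factor of two.
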